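# On Smale's 17th Problem: Many Zeros of a Random System of Fixed Degree in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smale's 17th Problem concerns the cost of approximating one zero of $n$ random complex polynomial equations in $n$ unknowns. We consider Gaussian systems with $N+1$ coefficients whose equations share a fixed degree $d\ge2$. For $m\le n^{\log n}$, a probabilistic algorithm approximates $m$ distinct zeros in $Nn^{o(1)}+mn(\log n)^{O(1)}$ real operations. It fails with probability at most $n^{-\log n}$ when $n$ is large. Up to a factor $n^{o(1)}$, this is the cost of reading the system and writing the answer.

## 1 Introduction

The complexity theory of numerical polynomial system solving goes back to Shub and Smale [SS93, SS94]. Smale's 17th Problem [Sma00] asks for a uniform algorithm that approximates one zero in average polynomial time. Beltrán and Pardo [BP08] gave the first uniform probabilistic answer. Their main theorem provides a random initial pair that, with probability $1-\varepsilon$, lets linear homotopy solve a fraction $1-\varepsilon$ of all systems in $O(n^5N^2d^3\varepsilon^{-2})$ steps.

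We improve this theorem, and the later complexity bounds, for equations of one fixed degree $d\ge2$. The input is a system $f=(f_1,\dots,f_n)$ of forms of degree $d$ on $\mathbb C^{n+1}$, given by its $N+1=n\binom{n+d}{d}$ coefficients. It has the Gaussian law used in [BP08]: the $f_i$ are independent centered complex Gaussian forms with $\mathbb E\,f_i(x)\overline{f_i(y)}=\langle x,y\rangle^d$.

Here is a first form of our result. Theorem 3 gives the precise bounds.

**Theorem 1** *Fix $d\ge2$. A bounded error probabilistic algorithm approximates $m$ distinct zeros of a Gaussian system of degree $d$ in*
$$(N+mn)\,n^{o(1)}$$
*operations, for every $m\le n^{\log n}$. For large $n$, it succeeds with probability greater than $1-1/N$.*

### 1.1 Earlier Advances and Remaining Obstacles

**Input and output.** We count the operations of a real number machine with square roots and a source of standard Gaussian numbers. Projective Newton's operator is $N_f(x)=x-(Df(x)|_{x^\perp})^{-1}f(x)$. We write $d_T$ for the tangent of the Riemannian distance in $\mathbb P_n(\mathbb C)$.

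**Definition 2** *A point $x$ is an approximate zero of $f$, with associated zero $\zeta$, if all its Newton iterates exist and $d_T(N_f^i(x),\zeta)\le 2^{1-2^i}d_T(x,\zeta)$ for all $i\ge0$.*

**Known bounds.** Beltrán and Pardo went on to prove average polynomial time [BP09], and then the average cost $O(d^{3/2}nN^2)$ [BP11]. The zero found in [BP11] is equidistributed, so repeated runs give several zeros. Deterministic algorithms are due to Bürgisser and Cucker [BC11] and Lairez [Lai17].

The best published average bounds known to us are $O(d^{3/2}nN^{3/2})$ [ABB+16] and $O(n^6d^4N)$ [Lai20]. They hold for all degree lists. For fixed degree, both exceed $N$ by a power of $n$, and repetition pays this cost again for each zero. In Theorem 1 an additional zero costs much less than one evaluation of $f$.

**Steps adapted to the Jacobian.** We follow no homotopy path. We walk from the origin by mutually orthogonal steps, an idea of Subag [Sub21] that Montanari and Subag applied to real equations [MS23, MS24]. The Jacobian then performs a matrix Brownian motion. Steps along almost null vectors mix its singular vectors at little cost, after which a Levenberg–Marquardt step [Mar63] reduces the residual. We measure the mixing with the random characteristics of von Soosten and Warzel [vSW19].

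**Lost directions.** Each step uses up a variable, and a square system has none to spare. We recover the directions of the early steps as almost linear variables. To keep their Jacobian columns random, the algorithm adds noise to the residuals it reads, in the spirit of adaptive data analysis [DFH+15]. A few equations are left to chance, and restarts compensate for this.

**A cluster of zeros.** Near the end of the walk, a Lyapunov–Schmidt reduction replaces $f$ by a system in $(\log n)^{O(1)}$ variables. Running the rest of the walk on a system of this size, with new random choices each time, produces many distinct zeros.

### 1.2 An answer for many zeros

**Theorem 3 (Main Result)** *For every $d\ge2$ there are constants $C,n_0$ and a probabilistic algorithm with the following properties for all $n\ge n_0$ and $1\le m\le n^{\log n}$.*

- *On every system of $n$ forms of degree $d$ in $n+1$ variables, it stops within*
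$$N\exp\big((\log\log n)^C\big)+mn(\log n)^C$$
*operations.*
- *With probability at least $1-n^{-\log n}$, over the Gaussian input and its own choices, it outputs $m$ approximate zeros whose associated zeros are pairwise distinct.*

**Corollary 4** *With probability $1-o(1)$, one can approximate $n^2$ distinct zeros of a Gaussian quadratic system in $n^{3+o(1)}$ operations, and $n^3$ distinct zeros of a Gaussian cubic system in $n^{4+o(1)}$ operations.*

For a single zero of a cubic system, [BP08] gives $O(n^{18}\varepsilon^{-2})$ and [ABB+16] gives $O(n^7)$.

Theorem 3 does not cover mixed or growing degrees. It assumes exact arithmetic, and its constants are far too large for practical use. The zeros it finds lie close together, and the algorithm does not certify them.

Section 2 collects the tools and Section 3 describes the algorithm. Section 4 shows that its answers are correct. Section 5 shows that it finds enough of them.

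## 2 Notation and Tools

### 2.1 Conventions and standard facts

Throughout, $n$ is large and $c,C>0$ are constants depending on $d$. We write $\Lambda$ for a factor $(\log n)^{O(1)}$ and $\omega$ for a factor $n^{o(1)}$. All four may change from line to line. The Euclidean norm is $|\cdot|$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\log^3n)$.

Put $F=f/\sqrt n$. A Gaussian system is *standard* if its equations are independent and centered, with covariance $\langle x,y\rangle^d/n$. A centered Gaussian vector has *size* at most $\beta$ if its covariance is at most $\beta^2I/n$.

We use three classical facts.

**(F1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. For a uniform unit vector of $\mathbb C^q$ the bound is $2e^{-cqt^2}$ [LT91, Ch. 1]. Hence a seminorm of a centered Gaussian vector is w.o.p. at most $\Lambda$ times its mean.

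**(F2)** Let $\mathcal G$ be a tensor of fixed order with independent standard Gaussian entries. The Sudakov–Fernique comparison [LT91, §3.3] gives Chevet's inequality
$$\mathbb E\sup_{|u_i|\le1}|\mathcal G(B_1u_1,\dots,B_ru_r)|\le C\sum_i\|B_i\|_F\prod_{j\ne i}\|B_j\|.$$
In particular, except with probability $e^{-cn}$, the first three derivatives of a standard system are bounded by $C$ on the ball of radius $3$. Similarly, the Gaussian matrices below, with entry variance $O(1/n)$, have norm at most $C$. We use these bounds without comment.

**(F3)** Kantorovich's theorem [Ort68] holds in arbitrary norms. Suppose $\|D\Phi(x)^{-1}\|\le\beta$, $\|\Phi(x)\|\le\eta$, and $\|D^2\Phi\|\le\kappa$ within distance $2\beta\eta$ of $x$. If $4\beta^2\kappa\eta\le1$, then $\Phi$ has a zero within that distance.

### 2.2 Resolvents and low spaces

For a matrix $B$, a vector $b$ and $\nu>0$, define
$$\delta_B(\nu)=\frac\nu n\operatorname{tr}(BB^*+\nu^2)^{-1},$$
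$$\Psi_\nu(B;b)=\nu\, b^*(BB^*+\nu^2)^{-1}b=\min_v\big(\nu|v|^2+|b+Bv|^2/\nu\big).$$
Multiplying or dividing $\nu$ by $\kappa\ge1$ changes both by a factor at most $\kappa$. Deleting a row or column changes $\delta_B(\nu)$ by at most $1/(n\nu)$. Applying one orthogonal projection to $B$ and $b$ cannot increase $\Psi_\nu$.

If $\delta_B(\nu)\le C$ and $b$ is an independent Gaussian vector of size $\beta$, then (F1) gives
$$\Psi_\nu(B;b)\le C\beta^2\quad\text{except with probability }e^{-cn\nu}.\tag{1}$$

If $c\le\delta_B\le1/c$ at both $\sigma$ and $\nu=c^2\sigma/4$, then the number $N_\sigma$ of eigenvalues of $BB^*$ below $\sigma^2$ satisfies
$$N_\sigma\asymp n\sigma.\tag{2}$$
Indeed, $N_\sigma\le2n\sigma\delta_B(\sigma)$ and $\delta_B(\nu)\le N_\sigma/(n\nu)+2(\nu/\sigma)\delta_B(\sigma)$.

We also put
$$Q(B,\nu)=\sum_{0\le i\le\log_2n}2^i\nu\,(BB^*+4^i\nu^2)^{-1}.$$
For $\|B\|\le C$ and $1/n\le\nu\le C$, this matrix is comparable to $(BB^*+\nu^2)^{-1/2}$. Therefore
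$$|Q(B^*,\nu)^{-1/2}w|^2\asymp\nu|w|^2+|Q(B,\nu)^{1/2}Bw|^2.\tag{3}$$

Let $B$ have $q$ columns and bounded norm. Jacobi's method finds an orthonormal basis in which the off-diagonal part of $B^*B$ has norm at most $n^{-20}$, using $O(q^3\log n)$ operations. To get this bound, pivot on the largest entry of the row with the largest off-diagonal norm. Each rotation then costs $O(q)$ and removes a fraction at least $q^{-2}$ of the squared off-diagonal Frobenius norm.

The *low space of $B$ at level $\sigma\ge1/n$* is the span of the basis vectors whose diagonal entries are below $\sigma^2$. We have $|Bv|\le2\sigma|v|$ on this space and $|Bv|\ge\sigma|v|/2$ on its orthogonal complement.

### 2.3 An estimate for matrix Brownian motion

Let $B(t)$, $0\le t\le\tau$, be a $p\times q$ matrix whose entries perform independent complex Brownian motions of variance $t/n$, started at $B(0)$. At some deterministic times, a unit vector $e$ determined by the past is *removed*: $B$ is restricted to $e^\perp$, and $q$ decreases by one.

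**Lemma 5** *Let $h=\sqrt{n\nu}$ be large and $\log(2+\tau/\nu)\le\sqrt h$. Suppose that $|p-q|$ and the number of removals never exceed $h$, and that*
$$\delta_{B(0)}\big(c_0(\tau+\nu)\big)\ge c_0,\qquad \delta_{B(0)}\big((\tau+\nu)/c_0\big)\le1/c_0,$$
*where $0<c_0<1$. Fix $b$. Except with probability $e^{-cn\nu}$, the following hold, with constants depending on $c_0$.*

*(i) $\delta_{B(\tau)}(\nu)\asymp1$.*

*(ii) If the sum over all removals of $|(BB^*+(\nu+\tau-t)^2)^{-1/2}Be|^2$ is at most $c$, then $\Psi_\nu(B(\tau);b)\le C\,\Psi_{\nu+\tau}(B(0);b)$.*

*Proof.–* By continuity there is $\nu_0\asymp\tau+\nu$ such that $\nu_0-\tau\delta_0=\nu$, where $\delta_0=\delta_{B(0)}(\nu_0)\asymp1$. Solve $\dot\nu_t=-\delta_t$, where $\delta_t=\delta_{B(t)}(\nu_t)$, and stop if $\nu_t$ reaches $\nu/2$.

Put $M=(BB^*+\nu_t^2)^{-1}$. In Itô's formula, the Brownian motion contributes the drift
$$n^{-1}\big[(\operatorname{tr}M)M+(p-q-2\nu_t^2\operatorname{tr}M)M^2\big],$$
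and the motion of $\nu_t$ contributes $2\nu_t\delta_tM^2$. Thus
$$dM=\tfrac1n\big[(\operatorname{tr}M)M+(p-q)M^2\big]dt-M(dB\,B^*+B\,dB^*)M.\tag{4}$$
So $\nu_tM$ has drift $\nu_t(p-q)M^2/n$. It follows that $\delta_t$ has drift at most $h\delta_t/(n\nu_t^2)$ in absolute value, jumps at most $1/(n\nu_t)$, and quadratic variation rate at most $2\delta_t/(n^2\nu_t^3)$.

Now use $\delta_t\,dt=-d\nu_t$. Until $\nu_t$ reaches a level $\nu'$, the drift and jumps total at most $2h/(n\nu')$, and the quadratic variation is at most $(n\nu')^{-2}$. The exponential martingale inequality at dyadic levels gives
$$|\delta_t-\delta_0|\le Ch/(n\nu_t)\quad\text{for all }t,$$
except with probability $e^{-ch^2}$. Hence $\delta_t\asymp1$ and
$$|\nu_t-\nu-\delta_0(\tau-t)|\le C(h/n)\log(2+\tau/\nu)\le\nu/4.$$
The process is never stopped, and (i) follows.

The process $\log(\nu_tb^*Mb)$ has drift at most $h/(n\nu_t^2)$ and quadratic variation rate at most $2/(n\nu_t^2)$. Their integrals are $O(1/h)$ and $O(1/h^2)$. A removal multiplies the form $M$ by at most $(1-|M^{1/2}Be|^2)^{-1}$. The same martingale inequality now proves (ii). ■

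## 3 The Method

### 3.1 Walks and rounds

Put $\lambda_j=2^j/n$ and
$$j_0=\lfloor\log_2(n/\log^7n)\rfloor,\qquad j_1=\lceil(\log n)^{2/3}\rceil,\qquad j_2=\lceil(\log\log n)^2\rceil,$$
$$j_3=\lceil30\log_2\log n\rceil,\qquad j_4=\lceil60\log_2\log\log n\rceil,\qquad k=2^{j_4}.$$
Let $K$ be a power of two of order $(\log n)^{C_1}$, and put
$$\mu=K/n,\qquad\gamma=K^{40}\mu.$$
The exponents hidden in $\Lambda$ never depend on $C_1$. We take $C_1$ so large that every $\Lambda$ below is at most $K^{1/100}$.

A *walk* is a sequence $x_s=\sum_{r\le s}\ell_re_r$, with orthonormal directions $e_r$ and deterministic lengths $\ell_r$. Put
$$E_s=\operatorname{span}(e_1,\dots,e_s),\qquad t_s=d|x_s|^{2d-2}.$$
At each moment there is a space of *active equations*, with orthogonal projection $P$, and a space of *admissible directions*. The *residual* is $a=PF(x_s)$. The *working matrix* $J$ is the restriction of $P\,DF(x_s)$ to the admissible directions orthogonal to $E_s$.

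**Round $j$.** All low spaces are those of the current $J$ at level $j^{-13}\lambda_j$.

- Make $j^{12}$ *idle steps*, each with $\ell^2=j^{-6}\lambda_j$ and a uniformly random direction in the low space.
- Make one *correction*. Draw a Gaussian $\eta_j$ with covariance $\lambda_j^2I/n$. Let $v$ be the minimizer in $\Psi_{j^4\lambda_j}(J;a+P\eta_j)$. Add to $v$ a vector of the low space orthogonal to $v$, so that the step has $\ell^2=\lambda_j/2$.

Rounds are made in decreasing order of $j$. For $1\le i\le4$, let $s_i$ be the number of steps made by the end of round $j_i$. If an instruction is impossible, the current procedure is abandoned. For the analysis only, an abandoned walk is continued in arbitrary orthonormal directions.

### 3.2 The preparation

This procedure receives a subspace $E^\circ$ of directions used earlier. It works in $H=(E^\circ)^\perp$, and complements of the $E_s$ are taken in $H$. Put $n'=n-\dim E^\circ$.

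1. Use a uniformly random orthonormal basis of $H$. From $x_0=0$ make $s_0=\lceil\lambda_{j_0}^{-2}\rceil$ idle steps of length $\lambda_{j_0}$, at the level of round $j_0$. Then make rounds $j_0,\dots,j_1$, with all equations active.

2. Compute a unitary $O_0$ that maps $DF(x_{s_1})E^\circ$ into the last $n-n'$ coordinates. Draw a uniform unitary $O'$ of order $n'$, and multiply the equations by $\operatorname{diag}(O',I)O_0$. Write the new $F|_H$ as $(g,g^\circ)$, where $g$ has $n'$ equations. Make rounds $j_1-1,\dots,j_3$ with only $g$ active.

3. Put $x_*=x_{s_3}$, $E_*=E_{s_3}$, $J_*=Dg(x_*)$, and
$$E_{\rm old}=\operatorname{span}(e_2,\dots,e_{s_2}),\qquad E_{\rm rec}=\operatorname{span}(e_{s_2+1},\dots,e_{s_3}).$$
Let $J'$ be $J_*|_{E_*^\perp}$ followed by the projection onto $(J_*E_{\rm old})^\perp$. Split $E_*^\perp=V\oplus V'$ orthogonally, where $V$ is the low space of $J'$ at level $\gamma$. Abandon if $\dim V>K^{42}$. Define
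$$X_{\rm lo}=E_{\rm rec}\oplus V,\qquad X_{\rm hi}=E_{\rm old}\oplus V',$$
$$U=(J_*X_{\rm hi})^\perp,\qquad R=(J_*|_{X_{\rm hi}})^{-1}(I-P_U),$$
where $P_U$ is the orthogonal projection onto $U$. Then $\dim U=\dim X_{\rm lo}$.

4. For $u\in X_{\rm lo}$ put $\phi_0=0$ and $\phi_{i+1}(u)=\phi_i(u)-R\,g(x_*+u+\phi_i(u))$. Expand into monomials the maps
$$\Gamma(u)=x_*+u+\phi_{200}(u),\qquad G(u)=P_Ug(x_*+u),\qquad\widetilde\Phi(u)=P_Ug(\Gamma(u)).$$

5. Let $\widehat J$ equal $J_*$ on $E_*^\perp$. For $s\le s_3$ put $\widehat Je_s=Dg(x_{s-1})e_s+\chi_s$, with new independent Gaussian vectors $\chi_s$ of covariance $(t_{s_3}-t_{s-1})I/n$. Write a vector of $X=X_{\rm lo}\oplus X_{\rm hi}$ as $u=w+z$, with $w\in E_*^\perp$ and $z=\sum_{r\ge2}z_re_r$. Define
$$[b]_\nu=|Q(\widehat J,\nu)^{1/2}b|,\qquad\|u\|_\nu^2=\nu|u|^2+[\widehat Jw]_\nu^2+|\ell z|^2,$$
where $|\ell z|^2=\sum\ell_r^2|z_r|^2$. We omit the index when $\nu=\mu$. Store the Gram matrices of $[\cdot]$ on $U$ and of $\|\cdot\|$ on $X_{\rm lo}$.

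Note that $\sqrt\nu|u|\le\|u\|_\nu\le C|u|$ and $c|b|\le[b]_\nu\le C|b|/\sqrt\nu$. From now on, norms of linear maps on $X$ refer to $\|\cdot\|$ and $[\cdot]$, unless we say otherwise.

### 3.3 The search

A *search* continues the walk from $x_*$, with active equations $U$ and admissible directions $V$. Its steps need only the small system $G$.

1. Make rounds $j_3-1,\dots,j_4$.
2. Deactivate $U_0$, the low space of $J^*$ at level $k^4/n$. Its orthogonal complement in $U$ remains active.
3. Make $j_2$ *final steps*. The $i$-th has $\ell^2=2^{1-i}k^2/n$. It is the sum of the Newton vector $-J^\dagger a$ and a vector of $\ker J$.

Let $x_T$ be the last point. The vector $u=x_T-x_*\in V$ is *accepted* if
$$\|u\|\le\mu K^{-1/4},\qquad[\widetilde\Phi(u)]\le\mu K^{-10},\qquad\|v\|\le K^2[D\widetilde\Phi(u)v]\ \text{ for all }v\in X_{\rm lo}.\tag{5}$$

The whole algorithm uses $L=\lceil\exp(2k^{13})\rceil$.

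> **Input:** $f$ and $m$. Put $E^\circ=0$, and repeat at most $L$ times:
>
> - Make a preparation, followed by $Lm$ independent searches.
> - If at least $m$ vectors $u$ are accepted, stop.
> - Otherwise add $E_*$, $V$ and the coefficient vectors of $\phi_1,\dots,\phi_{200}$ to $E^\circ$.
>
> **Output:** the points $\Gamma(u)+K^{-5}\sqrt\mu\,e_{s_3}$ for $m$ accepted vectors of the last preparation, or failure.

The schedule gives $T=O(\log^{14}n)$, $T-s_2=O((\log\log n)^{26})$, and $|x_s|=1+o(1)$ for $s\ge s_0$. For $s\le s'\le s_3$ it gives
$$c\ell_s^2\le t_{s_3}-t_{s-1}\le\Lambda\ell_s^2,\qquad\ell_{s'}\le\Lambda\ell_s.\tag{6}$$
Moreover, $\ell_s^2\ge\gamma$ for $s\le s_2$, and $\ell_s^2\le\Lambda/n$ for $s\ge s_3$.

## 4 A Chain of Reductions

Write $F=F\circ\pi+F^\circ$, where $\pi$ is the orthogonal projection onto $H$. Call the pair $(E^\circ,F^\circ)$ *tame* if:

- $\dim E^\circ\le e^{\sqrt{\log n}}$;
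- the first three derivatives of $F^\circ$ are bounded by $C$ on the ball of radius $3$;
- outside a fraction $e^{-cn}$ of the unit vectors $x\in H$, we have $|DF^\circ(x)y|\ge c|y|$ for all $y\in E^\circ$.

Until Section 5.1 we fix a tame pair and let $F|_H$ be standard. We study one preparation and one search.

### 4.1 From adaptive steps to independent Gaussian variables

Until step $s_1$, the walk sees only $J^*J$ and $J^*(a+\eta_j)$. Conditionally on this part of the walk, the joint law of $F|_H$ and the $\eta_j$ is therefore invariant under unitary changes of equations. The matrix $O_0$ depends only on $x_{s_1}$ and $F^\circ$. So the rotated $F|_H$ and $\eta_j$ have the original law, are independent of $O'$, and produce the same walk. We use the rotated equations from the start. The random basis makes $x_{s_1}/|x_{s_1}|$ uniform in $H$.

For $\alpha\in\mathbb C^T$ put $\alpha^s=(\alpha_1,\dots,\alpha_s,0,\dots,0)$. A term of $F|_H$ is *fresh at time $s$* if it has degree at least two in the coordinates of $E_s^\perp$.

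**Lemma 6** *Given the other terms and the choices made up to step $s$, the fresh terms have their standard law. Moreover, there are independent Gaussian polynomials $A,\Xi_1,\dots,\Xi_T$, independent of the $\eta_j$, such that*
$$F\Big(\sum_s\alpha_se_s\Big)=\sum_s\big(\alpha_sA(\alpha^{s-1})e_s+\Xi_s(\alpha)\big),\tag{7}$$
$$DF\Big(\sum_{r\le s}\alpha_re_r\Big)=A(\alpha^s)\quad\text{on }E_s^\perp.\tag{8}$$
*The entries of the matrix $A$ are independent, with covariance $d\langle\alpha,\alpha'\rangle^{d-1}/n$. The vector $\Xi_s$ is distributed as the part divisible by $\alpha_s^2$ of a standard system in $\alpha_1,\dots,\alpha_s$.*

*Proof.–* At time $0$ all terms are fresh. The choice of $e_s$ does not use the terms that are fresh at time $s-1$. By induction and unitary invariance, these terms split into three independent standard groups, of degree $0$, $1$ and at least $2$ in $E_s^\perp$.

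The first group is $\Xi_s$, and the third remains fresh. The second is a matrix polynomial in $\alpha_1,\dots,\alpha_s$, divisible by $\alpha_s$, that acts on $E_s^\perp$. Complete it with independent Gaussian columns of the same law on $E_s$. Let $A$ be the sum over $s$ of these completed matrices. The conditional laws do not depend on the past, which proves independence. ■

Put $A_s=A(\ell^s)$ and $\xi_s=\Xi_s(\ell)$. Then $\xi_s$ has size $O(\ell_s^2)$, and
$$F(x_s)=F(x_{s-1})+\ell_sA_{s-1}e_s+\xi_s.\tag{9}$$
After inserting Brownian bridges, $A_s$ is a matrix Brownian motion at time $t_s$. The working matrix is a block of it, from which $e_s$ is removed at time $t_{s-1}$. We may take the $\chi_s$ from the added columns, so that $\widehat J$ consists of the first $n'$ rows of $A_{s_3}$.

The noise $\eta_j$ hides some coefficients from the walk. Put
$$\psi_1=(\alpha_1/\ell_1)^d,\qquad\psi_s=\alpha_1^{d-2}\alpha_s^2-\ell_1^{d-2}\ell_s^2\psi_1\quad(s\ge2).$$
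On the hyperplane $\alpha_1=\ell_1$ we have $\psi_1=1$ and $\psi_s=\ell_1^{d-2}(\alpha_s^2-\ell_s^2)$.

**Lemma 7** *Let $S$ be $\{2,\dots,s_3\}$, $\{s_2+1,\dots,s_4\}$ or $\{1\}$. There is a centered Gaussian matrix $\theta=(\theta_s)_{s\in S}$, with $n'$ independent identically distributed rows, that is jointly independent of:*

- *$g-\sum_S\theta_s\psi_s$, the polynomial $A$, and the walk up to step $s_3$;*
- *in the last two cases, also $U,V,R,U_0$ and the walk up to step $s_4$.*

*Its covariance is at least $I/(\Lambda n)$ in the first two cases, and is $\asymp k^2n^{-3}I$ in the third.*

*Proof.–* Translate the polynomials $\Xi$ by $\sum_Sh_s\psi_s$, where $h_s\in\mathbb C^{n'}$. Subtract from each $\eta_j$ the value of this sum at the point where $\eta_j$ is drawn. This preserves $A$ and every vector $a+P\eta_j$. In the last two cases it also preserves $J_*$ on $E_{\rm old}\oplus E_*^\perp$. So the listed spaces and parts of the walk do not change.

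These translations form a fixed linear subspace of the space of Gaussian variables $(\Xi,\eta)$. Use the inner product that makes those variables standard, and let $\theta$ be the coordinates of the orthogonal projection onto this subspace. Then $\theta$ is independent of the complementary component, and its covariance is the inverse Gram matrix.

For $s\ge2$, the coefficients of $\psi_s$ are at most $\Lambda$, and $|\psi_s|\le\lambda_j$ where $\eta_j$ is drawn. So the Gram matrix is at most $\Lambda nI$. For $S=\{1\}$ it is $\asymp n\sum_j\lambda_j^{-2}I\asymp n^3k^{-2}I$. ■

### 4.2 From the origin to small residuals

We first record bounds for $\delta$. Each is used at only polylogarithmically many steps and scales.

Lemma 5(i), started from the zero matrix, gives w.o.p.
$$\delta_{A_s}(\nu)\asymp1\qquad\text{for }s\text{ in round }j\ge j_3\text{ and }cj^{-13}\lambda_j\le\nu\le2,$$
where only the active rows are kept. For the first $n'$ rows, and for their adjoint, it holds whenever $s\ge s_0$ and $\log^{29}n\le n\nu\le2n$. Deleting $O(T)$ rows and columns preserves these bounds. So they hold for the working matrices of the preparation and for $J'$.

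A search starts with the matrix $P_UJ_*|_V$. Up to errors $O(n^{-9})$, its singular values are those of $J'$ with some values above $\gamma/2$ omitted. The omitted values contribute $O(\nu/\gamma)$ to $\delta_{J'}(\nu)$. So this matrix satisfies the same bound for $\nu\le\mu$.

Restart Lemma 5(i) at time $t_{s_3}$. Now $|p-q|$ and the number of removals are at most $T-s_2$, and $\log(2+\tau/\nu)=O(\log\log n)$. In round $j$ of a search we get $\delta_J(\nu)\asymp1$ for $cj^{-13}\lambda_j\le\nu\le c\mu$, except with probability $e^{-cn\nu}$. Round $j$ uses this $O(j^{12})$ times, so the total failure probability is $o(1)$.

By (2), the low spaces used in round $j$ have dimension at least $c2^jj^{-13}$, and $\dim V=O(K^{41})$. The lower bound also holds in the first $s_0$ steps, where $A_s$ is distributed as a contraction of $A_{s_0}$.

**Proposition 8** *The following hold w.o.p. in the preparation, and with probability $1-o(1)$ in the search.*

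*(i) No round is abandoned.*

*(ii) Before round $j$ we have $\Psi_{j^6\lambda_j}(J;a)\le j\lambda_j^2$. This also holds after the last round, with $j=j_4-1$.*

*(iii) In round $j$, each residual and each vector $\ell_sJe_s$ has the form $P(\rho+b)$. Here $|\rho|\le\Lambda\lambda_j^{3/2}$, and $b$ is a fixed signed sum of vectors $\xi$ and $\eta$, each of size $O(\lambda_j)$.*

*(iv) The removals made in the rounds satisfy the condition of Lemma 5(ii).*

*Proof.–* After the first $s_0$ steps, (9) writes the residual as a vector of norm at most $\lambda_{j_0}^{3/2}$ plus a Gaussian vector of size $O(\lambda_{j_0})$. Idle steps never read the residual, so the Gaussian vector is independent of $J$. Thus (1) gives (ii) for $j_0$.

Assume (ii) before round $j$, and put $\lambda=\lambda_j$. When $e_s$ is removed, the remaining Brownian time is at least $c\ell_s^2$. So an idle step contributes $O(j^{-14})$ to the sum in Lemma 5(ii). The idle steps last a time $\asymp j^6\lambda$. After them, that lemma bounds $\Psi_{j^4\lambda}$ of the old residual by $Cj\lambda^2$.

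By (9), the idle steps add a vector of norm at most $\lambda^{3/2}$ and a Gaussian vector of size $O(\lambda)$. The latter and $\eta_j$ are independent of the current $J$. Hence
$$\Psi_{j^4\lambda}(J;a+P\eta_j)\le j^2\lambda^2.$$
The minimizer therefore satisfies
$$|v|^2\le\lambda/j^2,\qquad|a+P\eta_j+Jv|^2\le j^6\lambda^3.$$
So the correction is possible, and it contributes $O(j^{-2})$ to the sum in Lemma 5(ii). The total over all rounds is $O(1/j_4)$, which proves (iv). These bounds remain valid if rows are discarded.

The new residual is $P(\rho+\xi_s-\eta_j)$, with $|\rho|^2\le Cj^6\lambda^3$. At the scale $(j-1)^6\lambda_{j-1}$, each of the three terms has $\Psi=O(\lambda^2)$. For $\rho$, use $\Psi_\nu\le|\rho|^2/\nu$. For $\xi_s$, use (1). For $\eta_j$, use (1) before the correction and Lemma 5(ii) across it. This proves (ii) for $j-1$. The same decompositions give (iii).

Deactivating equations preserves (ii). So does the restriction to $V$ at the start of a search, because $P_UJ_*V'=0$. Each estimate in round $j$ fails with probability at most $\exp(-c2^jj^{-13})$. ■

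### 4.3 From small residuals to local estimates

**Proposition 9** *W.o.p., the following hold for $\nu\in\{\mu,\gamma\}$ and all $u=w+z$ and $u'$ in $X$.*

*(a) $[g(x_*)]\le\Lambda/n$ and $[J_*u]_\nu\le\Lambda\|u\|_\nu$.*

*(b) $\|w\|_\nu+|\ell z|\le\Lambda\big([J_*u]_\nu+\sqrt\nu|w|\big)$.*

*(c) Every $b\in\mathbb C^{n'}$ equals $J_*w'+\rho$, with $w'\in E_*^\perp$ and $\|w'\|_\nu+|\rho|/\sqrt\nu\le\Lambda[b]_\nu$.*

*(d) If $|x-x_*|\le\sqrt\mu$, then*
$$[D^2g(x)(u,u')]\le\Lambda\mu^{-1}\|u\|\,\|u'\|,\qquad[D^2g(x)(z,u')]\le\Lambda\mu^{-1/2}|z|\,\|u'\|.$$

*(e) If $x\in x_*+X$ and $\|x-x_*\|\le\mu$, then $Dg(x)-J_*$ has Hilbert–Schmidt norm at most $\Lambda K$.*

*Proof.–* Keep only the first $n'$ rows of $A$. For $s\le s_3$ put
$$\nu_s=\nu+t_{s_3}-t_s,\qquad Q_s=Q(A_s,\nu_s),\qquad\widetilde Q_s=Q(A_s^*,\nu_s).$$
We omit the index of $Q$ and $\widetilde Q$ when $s=s_3$. These matrices have norm at most $C/\nu_s$. By Section 4.2 they have trace at most $\Lambda n$; for $s\le s_0$ this follows from $\nu_s\ge1/\Lambda$. In particular, for an independent Gaussian $b$ of size $\beta$ and any $\|\cdot\|$-orthonormal family $(u_i)$,
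$$[b]\le\Lambda\beta\ \text{ w.o.p.},\qquad\sum_i|u_i|^2\le\Lambda n.\tag{10}$$

*Transport.* Suppose that $b$ is known once $e_{s+1}$ has been chosen. Lemma 5(ii) gives w.o.p.
$$|Q^{1/2}b|\le\Lambda|Q_s^{1/2}b|,\qquad|\widetilde Q^{1/2}b|\le\Lambda|\widetilde Q_s^{1/2}b|,\tag{11}$$
$$\Psi_\nu(J_*|_{E_*^\perp};b)\le\Lambda\,\Psi_{\nu_s}(A_s|_{E_s^\perp};b).\tag{12}$$
For (11), apply the lemma without removals at each scale $2^i\nu\le1$; larger scales are trivial. For (12), use Proposition 8(iv). If $s<s_0$, start at time $t_{s_0}$. Up to that time all these forms are within a factor $\Lambda$ of $|b|^2$.

*The steps.* By Proposition 8(iii), $A_{s-1}e_s$ is a vector of norm at most $\Lambda\ell_s^2$, plus multiples of the $\xi$ and $\eta$ of size at most $\Lambda\ell_s$. For $s\le s_0$ this is trivial. These Gaussian vectors are independent of $A$, and each is independent of the working matrix when it is drawn. Also $\nu_{s-1}\ge c\ell_s^2$ by (6). Together with (1), (11) and (12), this gives
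$$|Q_{s-1}^{1/2}A_{s-1}e_s|\le\Lambda\ell_s,\qquad|\widetilde Q^{1/2}e_s|\le\Lambda/\ell_s,\qquad\Psi_\nu(J_*|_{E_*^\perp};\widehat Je_s)\le\Lambda\ell_s^2.\tag{13}$$
In the last bound we also applied (1) to $\chi_s$.

*Derivatives of $A$.* Let $D$ be a first or second partial derivative of $A(\alpha^s)$ at $\ell$. Gaussian regression gives $D=\beta A_s+D'$, where $|\beta|\le C/\sqrt{t_s}\le\Lambda$. The matrix $D'$ is independent of $A_s$ and has independent entries of equal variance $O(1/n)$. By (F2) and a second moment computation,
$$\|Q_s^{1/2}D\widetilde Q_s^{1/2}\|_{\rm op}\le\Lambda\nu_s^{-1/2},\qquad\|Q_s^{1/2}D\widetilde Q_s^{1/2}\|_F\le\Lambda\sqrt n,\tag{14}$$
in Euclidean norms. By (3) and (13), $|\widetilde Q_s^{-1/2}e_{s+1}|\le\Lambda\sqrt{\nu_s}$. Hence (14) and (11) give
$$[De_{s+1}]_\nu\le\Lambda.\tag{15}$$

*Proof of (a).* The first bound follows from Proposition 8(iii) and (10). Differentiating (7) gives
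$$J_*e_r=A_{r-1}e_r+\sum_{r<s\le s_3}\ell_s\,\partial_rA(\ell^{s-1})e_s+\sum_{r\le s\le s_3}\partial_r\Xi_s(\ell).$$
The vector $\partial_r\Xi_s(\ell)$ has size $O(\ell_s)$ and is independent of $A$. By (6), (11), (13) and (15), we get $[J_*e_r]_\nu\le\Lambda\ell_r$. Since $J_*w=\widehat Jw$, (a) follows.

*Proof of (b).* Let $\Pi$ be the spectral projection of $\widehat J\widehat J^*$ on $[0,\nu^2]$. By (2), its rank is at least $cn\nu$, which is much larger than $T$.

Apply Lemma 7 with $S=\{2,\dots,s_3\}$. The column $\Pi J_*e_r/\ell_r$ equals $2\ell_1^{d-2}\Pi\theta_r$ plus a vector independent of $\theta$. So w.o.p. each of these columns is at distance at least $\sqrt\nu/\Lambda$ from the span of the others. This gives
$$|\ell z|\le\Lambda[\Pi J_*z]_\nu\le\Lambda\big([J_*u]_\nu+\sqrt\nu|w|\big).$$
Finally, $[\widehat Jw]_\nu\le[J_*u]_\nu+\Lambda|\ell z|$.

*Proof of (c).* Put $\hat w=\widehat J^*(\widehat J\widehat J^*+\nu^2)^{-1}b$. Then
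$$|\widetilde Q^{-1/2}\hat w|+|b-\widehat J\hat w|/\sqrt\nu\le C[b]_\nu.$$
By (13), $|\langle\hat w,e_s\rangle|\le\Lambda[b]_\nu/\ell_s$. Split $\hat w$ along $E_*^\perp$ and the $e_s$. The triangle inequality and the last bound of (13) give $\Psi_\nu(J_*|_{E_*^\perp};b)\le\Lambda[b]_\nu^2$. The minimizer yields (c), since $[\widehat Jw']_\nu\le[b]_\nu+[\rho]_\nu$.

*Proof of (d) and (e).* Consider the three blocks of $D^2g(x_*)$.

- On $E_*\times E_*$, differentiating (7) twice and using (10) and (15) gives $[D^2g(x_*)(e_r,e_s)]\le\Lambda$.
- On $E_*\times E_*^\perp$, (8) identifies it with first derivatives of $A$, which are bounded by (14).
- On $E_*^\perp\times E_*^\perp$ it is fresh. It is the symmetrization of a Gaussian tensor with entry variance $O(1/n)$, independent of $\widehat J$. By (F2) its norm is at most $\Lambda/\mu$, and its Hilbert–Schmidt norm is at most $\Lambda n$.

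This proves (d) at $x_*$, and shows that all of $D^2g(x_*)$ has Hilbert–Schmidt norm at most $\Lambda n$. The bound on third derivatives gives
$$[(D^2g(x)-D^2g(x_*))(u,u')]\le C|u||u'|.$$
With (10), this proves (d) and (e). ■

### 4.4 From $n$ equations to few equations

**Proposition 10** *Assume the conclusions of Proposition 9. Then the projection of $X$ onto $X_{\rm lo}$ along $X_{\rm hi}$ has norm at most $\Lambda$, and*
$$\|Rb\|+\sqrt\gamma|Rb|+[P_Ub]\le\Lambda[b],\tag{16}$$
$$\|v\|\le\Lambda\big([P_UJ_*v]+\sqrt\mu|v|\big)\qquad(v\in X_{\rm lo}).\tag{17}$$
*For $\|u\|\le\mu K^{-1/4}$, the $\phi_i(u)$ converge to a holomorphic $\phi(u)$. Put $x(u)=x_*+u+\phi(u)$ and $\Phi(u)=g(x(u))$. Then $\Phi(u)\in U$ and*
$$\|\phi\|+\sqrt\gamma|\phi|\le\Lambda\mu K^{-1/4},\qquad\|D\phi\,v\|+\sqrt\gamma|D\phi\,v|\le\Lambda\|v\|,\tag{18}$$
$$\|D\Phi-P_UJ_*\|\le K^{-1/5},\tag{19}$$
$$\|\Gamma(u)-x(u)\|+[\widetilde\Phi-\Phi]+\mu\|D\widetilde\Phi-D\Phi\|\le\mu K^{-30}.\tag{20}$$

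*Proof.–* The map $J'$ is injective on $V'$, and $J_*$ is injective on $E_{\rm old}$ by (b). So $R$ exists.

Write $Rb=w+z$. Decompose $b$ as in (c) with $\nu=\gamma$. The bounds on $J'$ over $V$ and $V'$ give
$$|P_Ub|\le\Lambda\sqrt\gamma\,[b],\qquad|w|\le\Lambda[b]/\sqrt\gamma.$$
Since $J_*Rb=b-P_Ub$, part (b) with $\nu=\gamma$ gives $\|w\|_\gamma+|\ell z|\le\Lambda[b]$. Now $\|w\|\le C\|w\|_\gamma$ by (3), and $\sqrt\gamma|z|\le|\ell z|$ on $E_{\rm old}$. This bounds the first two terms of (16). Then (a) bounds $P_Ub=b-J_*Rb$.

By the accuracy of Jacobi's method,
$$\text{the }V'\text{-component of }RJ_*v\text{ has norm at most }n^{-15}|v|\quad(v\in V).\tag{21}$$
Also, $RJ_*$ is the identity on $V'$ and has norm at most $\Lambda$. This bounds the projection onto $V'$, and hence the projection onto $X_{\rm lo}$.

For (17), apply (b) to $v-RJ_*v$, whose image under $J_*$ is $P_UJ_*v$, and project onto $X_{\rm lo}$. The extra term $\sqrt\mu|RJ_*v|\le\Lambda K^{-20}\|v\|$ is absorbed on the left.

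The iteration can be written as
$$\phi\mapsto-R\big(g(x_*+u+\phi)-J_*\phi\big).$$
Let $\|u\|\le2\mu K^{-1/4}$. By (a), (d) and (16), this map preserves a ball of radius $\Lambda\mu K^{-1/4}$ in $X_{\rm hi}$ and contracts it by $K^{-1/5}$. Its fixed point satisfies
$$D\phi\,v=-R\big(J_*v+(Dg(x(u))-J_*)(v+D\phi\,v)\big).\tag{22}$$
This gives (18). Since $P_UJ_*X_{\rm hi}=0$, it also gives (19). After 200 iterations the error is at most $\mu K^{-40}$, and Cauchy's estimate yields (20). ■

### 4.5 From accepted vectors to approximate zeros

**Proposition 11** *W.o.p., the preparation has the following property. For every $u\in V$ that satisfies (5), the point $\Gamma(u)+K^{-5}\sqrt\mu\,e_{s_3}$ is an approximate zero of $f$. Its associated zero has a representative $\zeta\in x_*+e_1^\perp$ with $|\zeta-x(u)|\le\sqrt\mu K^{-7}$.*

*Proof.–* Put $x=x(u)$. By (5) and (20), $[g(x)]\le2\mu K^{-10}$ and $\|D\Phi(u)^{-1}\|\le2K^2$.

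On $X_{\rm hi}$, the map $R\,Dg(x)$ is within $K^{-1/5}$ of the identity. So for each $b$ there is $v'\in X_{\rm hi}$ with $\|v'\|\le\Lambda[b]$ and $b-Dg(x)v'\in U$. Solve for this remainder by means of $D\Phi(u)v=Dg(x)(v+D\phi\,v)$. We obtain
$$\|(Dg(x)|_X)^{-1}\|\le\Lambda K^2.$$

We now restore the variables $y\in E^\circ$ and the last $n-n'$ equations. On both, extend the norms by $n^{-3/8}|\cdot|$. The random estimates below do not involve $u$. Note that
$$|x-x_{s_1}|\le\omega n^{-1/2},\qquad|F(x_{s_1})|\le\omega/n.$$

*The extra equations.* The matrix $DF(x_{s_1})|_H$ differs from $A_{s_1}$ in rank at most $T$, and its law is invariant under unitary changes of equations. By (2), its left singular vectors with singular value below $n^{-1/2}$ span a space of dimension at least $c\sqrt n$. Given its dimension, this space is uniformly distributed.

By (F1) and a net, projection onto this space w.o.p. retains a fraction at least $cn^{-1/4}$ of the norm of every vector in the last $n-n'$ coordinates. Hence, for $v\in H$,
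$$|Dg^\circ(x_{s_1})v|\le C\big(n^{1/4}|Dg(x_{s_1})v|+n^{-1/4}|v|\big).$$
For $v=x-x_{s_1}$, Taylor's formula gives $|Dg(x_{s_1})v|\le\omega/n$, and so $|g^\circ(x)|\le\omega n^{-3/4}$. For $v\in X$, part (a) gives $|Dg(x_{s_1})v|\le\omega\|v\|$, and so $|Dg^\circ(x)v|\le\omega n^{1/4}\|v\|$.

*The extra variables.* Let $F'$ denote the first $n'$ equations. A derivative of $F'$ at $x_*$ that involves a direction in $E^\circ$ is $O'$ times a quantity independent of $O'$. By (F1) and the trace bound, $[O'b]\le\Lambda|b|$ w.o.p. for each such vector $b$. Apply this on orthonormal bases, and use (10) and $DF'(x_{s_1})y=0$. We get
$$[DF'(x_*)y]\le\omega n^{-1/2}|y|,\qquad[D^2F'(x_*)(y,v)]\le\omega\sqrt n\,|y|\,\|v\|\quad(v\in X\oplus E^\circ).$$
With the bound on third derivatives, this gives $[DF'(x)y]\le\omega n^{-1/2}|y|$. By tameness, the block of $DF(x)$ from $E^\circ$ to the last coordinates has a bounded inverse.

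Thus both off-diagonal blocks of $DF(x)$ have norm at most $\omega n^{-1/8}$. In the chart $x_*+e_1^\perp$ we conclude that
$$[F(x)]\le3\mu K^{-10},\qquad\|DF(x)^{-1}\|\le\Lambda K^2,$$
and that $\|D^2F\|\le\Lambda/\mu$ within distance $\mu/2$ of $x$. By (F3), there is a zero $\zeta$ with $\|\zeta-x\|\le\mu K^{-7}$.

*Newton's operator.* Let $h$ be the Newton increment in the chart at a nearby point $x'$. By Euler's identity, $x'+dh$ spans $\ker DF(x')$. So the projective increment is $h-\beta(x'+dh)$, with $\beta=O(|h|)$. In the chart, $N_f(x')=x'+(1+O(|h|))h$. It follows that
$$\|N_f(x')-\zeta\|\le K^3\mu^{-1}\|x'-\zeta\|^2\qquad\text{if }\|x'-\zeta\|\le2\mu K^{-5}.$$
The output point $x'$ lies in this ball. Its offset along $e_{s_3}$ ensures that $\|x'-\zeta\|\le2\sqrt\mu|x'-\zeta|$. Hence
$$|N_f^i(x')-\zeta|\le2K^{1-2^i}|x'-\zeta|.$$
Since $\ell_1\ge1/\Lambda$, the Euclidean distance in the chart and $d_T$ agree here up to a factor $\Lambda$. This gives the inequality of Definition 2. ■

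## 5 The End of the Argument

**Proposition 12** *A preparation followed by one search gives an accepted vector with probability at least $\exp(-k^{13})$.*

*Proof.–* All claims in Steps 1 to 5 hold with probability $1-o(1)$. Let $P_0$ be the orthogonal projection onto $U_0$. Let $J_4$ and $a_4$ be the working matrix and residual at step $s_4$, before deactivation. Let $W$ denote the working matrix afterwards.

*Step 1: the final steps are possible.* By (2), $\dim U_0\asymp k^4$, so $W$ always has more columns than rows. Initially its least singular value is at least $k^4/(2n)$, and
$$Z:=\operatorname{tr}(WW^*)^{-1}\le Cn^2k^{-4}.$$
By Proposition 8(ii), the first Newton vector has squared norm at most $k/n=\ell^2/k$.

Stop when $Z$ exceeds $n^2k^{-7/2}$, or when a Newton vector has squared norm above $\ell^2/k$. Before that, removals multiply $Z$ by at most $(1-1/k)^{-j_2}\le2$. Formula (4) also holds with $\nu_t\equiv0$, so $Z$ has drift at most $Z^2/n\le nk^{-7/2}Z$. The total time is $O(k^2/n)$. Thus the stopped $Z$ has mean $O(n^2k^{-4})$, and the first kind of stop has probability $O(k^{-1/2})$.

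After the $i$-th final step, the residual is a projection of $\xi_s$, which is independent of $W$. So the next Newton vector has mean square at most $C\ell_s^4Z/n\le C2^{-i}k^{-3/2}\ell_s^2$. By Markov's inequality, the second kind of stop also has probability $O(k^{-1/2})$.

*Step 2: the deactivated equations.* The terms of $P_0g$ that are fresh at time $s_4$ are independent of the final steps. For $s>s_4$, the vector $w=x_s-x_{s_4}$ has norm $\asymp k/\sqrt n$. For a unit vector $b\in U_0$, the number $b^*g(x_s)$ is $b^*a_4+b^*J_4w$ plus a Gaussian number of variance $O(|w|^4/n)$.

We have $|b^*J_4|\le2k^4/n$. Proposition 8(ii) and the Cauchy–Schwarz inequality then give $|b^*a_4|\le k^5n^{-3/2}$. Hence
$$|P_0g(x_s)|\le Ck^7n^{-3/2}.\tag{23}$$
On $V\cap E_T^\perp$, the matrix $P_0Dg(x_T)$ is $P_0J_4$ plus a Gaussian matrix with entry variance $O(k^2/n^2)$, independent of $W$. Since $Z\le n^2$, the final $W$ satisfies
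$$|W^\dagger b|\le n|b|,\qquad|P_0Dg(x_T)W^\dagger b|\le\Lambda|b|.\tag{24}$$

*Step 3: the size of $u$.* Proposition 8(iii), together with (10), (16) and (23), gives $[P_Ug(x_s)]\le\Lambda/n$ for all $s\ge s_3$. By (9), also $[P_UDg(x_{s-1})\ell_se_s]\le\Lambda/n$ for $s>s_3$.

As long as $\|x_{s-1}-x_*\|\le\mu K^{-1/4}$, we may combine (17) with Proposition 9(d) to get
$$\|\ell_se_s\|\le\Lambda\big(1/n+\sqrt{\mu/n}\big)\le\Lambda\mu K^{-1/2}.$$
By induction this holds for all steps of the search. So $\|u\|\le\Lambda\mu K^{-1/2}$, which gives the first condition in (5).

*Step 4: comparison of $\Phi$ and $G$.* We claim that
$$[\Phi(u)-G(u)]\le\mu K^{-18},\qquad\|(D\Phi(u)-DG(u))|_V\|\le K^{-18}.\tag{25}$$
Put $\mathcal B=P_UD^2g(x_*)$. Since $P_UJ_*X_{\rm hi}=0$, Taylor's formula gives
$$\Phi(u)-G(u)=\mathcal B(u+\phi/2,\phi)+O(\mu|\phi|),$$
$$(D\Phi(u)-DG(u))v=\mathcal B(v,\phi)+\mathcal B(u+\phi,D\phi\,v)+O\big(\sqrt\mu|\phi||v|+\mu|D\phi\,v|\big),$$
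with remainders in the Euclidean norm. By (18), $|\phi|\le\sqrt\mu K^{-20}$. So the remainders contribute at most $\Lambda\mu K^{-20}$ and $\Lambda K^{-20}\|v\|$ in the norm $[\cdot]$. The second bound of Proposition 9(d) gives the same estimates for all terms with an argument in $E_{\rm old}$.

The other terms have the form $\mathcal B(w,w')$, with $w\in E_*^\perp$ and $w'\in V'$. They come from terms of $P_Ug$ that are fresh at time $s_3$ and involve $V'$. The walk never reads those terms, and the map $\phi$ depends only on $R$ and $(I-P_U)g$. So $\mathcal B(w,w')$ is conditionally Gaussian, of size $O(|w||w'|)$. By (10), $[\mathcal B(w,w')]\le\Lambda|w||w'|$. This proves the first bound in (25).

For the second, apply this estimate along a $\|\cdot\|$-orthonormal basis $(v_i)$ of $V$. Let $w_i'$ be the $V'$-component of $D\phi\,v_i$. By (22), (21), (16) and Proposition 9(e), $\sum|w_i'|^2\le\Lambda K^2/\gamma$. So the squared Hilbert–Schmidt norm of the remaining terms is at most
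$$\Lambda\Big(|\phi|^2\sum|v_i|^2+\mu\sum|w_i'|^2\Big)\le\Lambda K^{-38}.$$

*Step 5: invertibility.* Let $B:X_{\rm lo}\to U$ equal $DG(u)$ on $V$ and $D\Phi(u)$ on $E_{\rm rec}$. Choose an orthonormal basis of $U$ that extends a basis of $U_0$. For a basis vector $b\in U_0$, the row $b^*B$ contains two Gaussian summands. They are independent of each other, of the walk and of the other rows.

- On each $e_s$ with $s_2<s\le s_4$, Lemma 7 provides the summand $2\ell_1^{d-2}\ell_s\,b^*\theta_s$. The final steps do not depend on these $\theta_s$, because $\psi_s$ vanishes on $x_{s_4}+E_{s_4}^\perp$.
- On $V\cap E_{s_4}^\perp$, the fresh terms of $b^*g$ include $\alpha_1^{d-2}$ times a Gaussian quadratic form on that space. We take its gradient at $x_T$.

Together these summands have covariance at least $I/(\Lambda n^2)$ on $X_{\rm lo}$. As in [SST06], $1/|B^{-1}b|$ is the distance from this row to the span of the others. So $|B^{-1}b|\le\Lambda n$ for all basis vectors of $U_0$. A general right-hand side is reduced to one in $U_0$ by (24). Hence
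$$|B^{-1}b|\le\Lambda n|b|\qquad(b\in U).$$

Now let $b\in U$. Decompose it by Proposition 9(c), apply $P_U$, and use Proposition 10. This gives
$$b=D\Phi(u)v_0+\rho+b',\qquad\|v_0\|+|\rho|/\sqrt\mu\le\Lambda[b],\qquad[b']\le[b]/4,$$
with $\rho\in U$. Put $v_1=B^{-1}\rho$. Then $\sqrt\mu|v_1|\le\Lambda K[b]$, and $[D\Phi(u)v_1-\rho]\le K^{-18}\|v_1\|$ by (25). By (17) and (19), $\|v_1\|\le\Lambda K[b]$.

So $v_0+v_1$ solves $D\Phi(u)v=b$ with error at most $[b]/2$. Iterating gives $\|D\Phi(u)^{-1}\|\le\Lambda K$. With (20), this proves the third condition in (5).

*Step 6: the remaining equations.* The vector $G(u)-P_0g(x_T)$ is a projection of $\xi_T$, of size $O(2^{-j_2}k^2/n)$. By (10), (20) and (25),
$$[\widetilde\Phi(u)-P_0g(x_T)]\le\mu K^{-11}.\tag{26}$$
Thus $u$ is accepted if, in addition, $|P_0g(x_T)|\le K^{-11}n^{-3/2}$.

Apply Lemma 7 with $S=\{1\}$, and put $\vartheta=P_0\theta_1$. Changing $\vartheta$ adds a constant in $U_0$ to $g$ on the chart. This changes neither the walk nor the norms. It also leaves unchanged $\Gamma$, $D\widetilde\Phi$, the left side of (26), and $b_0=P_0g(x_T)-\vartheta$.

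Condition on everything except $\vartheta$. With probability $1-o(1)$, the first and third conditions of (5) hold, (26) holds, $\dim U_0\le Ck^4$, and $|b_0|\le Ck^7n^{-3/2}$. The vector $\vartheta$ is centered Gaussian in $U_0$, with covariance $\asymp k^2n^{-3}I$. Integrating its density over a ball gives
$$\Pr\big(|\vartheta+b_0|\le K^{-11}n^{-3/2}\big)\ge(kK)^{-Ck^4}e^{-Ck^{12}}\ge2\exp(-k^{13}),$$
because $\log K\le k$. ■

### 5.1 Proof of Theorem 3

**Successive preparations.** For the analysis, let all $L$ preparations be made. Each adds $(\log n)^{O(1)}$ dimensions to $E^\circ$, so $\dim E^\circ\le e^{\sqrt{\log n}}$ throughout.

The preparations read only values and first derivatives of $F$ at points of the enlarged $E^\circ$. Each new direction is determined by earlier readings and random choices. Since $d\ge2$, these readings do not involve the restriction of $F$ to the new $H$. By the induction in Lemma 6, that restriction is standard given $E^\circ$, $F^\circ$ and all earlier choices.

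**Tameness.** Let $\Omega$ be the event that $F$ satisfies the derivative bounds of (F2), and that for every unit $y$ the mean of $|DF(x)y|^2$ over unit vectors $x$ is at least $1$. For fixed $y$, this mean is an average of at least $n^2$ independent exponential variables with expectations between $d$ and $d^2$. A net in $y$ gives $\Pr(\Omega^c)\le e^{-cn}$.

On $\Omega$, the function $x\mapsto|DF(x)y|$ is $C$-Lipschitz. By (F1) and a net in $E^\circ$, we have $|DF(x)y|\ge|y|/2$ on $E^\circ$ outside a fraction $e^{-cn}$ of unit vectors $x$. A uniform unit vector of $H$ is the normalized projection of a uniform unit vector of $\mathbb C^{n+1}$. The two are within any fixed distance, except with probability $e^{-cn}$. Since $DF^\circ(x)y=DF(x)y$ for $x\in H$ and $y\in E^\circ$, every pair that occurs is tame on $\Omega$.

**Enough accepted vectors.** Put $p=\exp(-k^{13})$. Call a preparation *rich* if, given its output, a search is accepted with probability at least $p/2$. By Proposition 12, a preparation that starts from a tame pair is rich with probability at least $p/2$. Richness is determined by the data on which the next preparation is conditioned. So the probability that none is rich is at most
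$$(1-p/2)^L+\Pr(\Omega^c).$$
Since $pL\ge\log^4n$, some preparation is rich w.o.p. By Chernoff's inequality, w.o.p. at least $m$ of its $Lm$ searches are accepted.

**Correctness and distinctness.** W.o.p., Proposition 11 applies to all $L$ preparations, so all outputs are approximate zeros. Put $\ell=\ell_{s_3+1}\ge n^{-1/2}$. Suppose that two accepted vectors $u,u'$ of one preparation lead to the same zero. Since $\phi$ takes values orthogonal to $V$, we get $|u-u'|\le2\sqrt\mu K^{-7}<\ell/2$.

Let $e$ be the first direction of the search that gives $u$. All later steps are orthogonal to $e$, so $\langle u,e\rangle=\ell$. Hence $|\langle u',e\rangle|\ge\ell/2$.

But given the preparation, $e$ is independent of $u'$ and uniform in a space whose dimension is w.o.p. at least $\log^{29}n$. Also $|u'|^2\le Cj_3^{12}\ell^2$. So this event has conditional probability at most $\exp(-\log^{28}n)$. There are at most $L^3m^2$ pairs to consider. Adding all failure probabilities gives less than $n^{-\log n}$.

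**Cost.** For fixed $d$, one evaluation of $F$, of its Jacobian or of its polar form costs $O(N)$, and $n^3=O(N)$. The rotation of the equations is applied to the evaluated quantities. The polynomials in step 4 of a preparation have bounded degree and $(\log n)^{O(1)}$ variables. So a preparation costs $N(\log n)^{O(1)}$.

In coordinates on $U$ and $X_{\rm lo}$, a search and its test (5) cost $(\log n)^{O(1)}$. One evaluation of $\Gamma$ costs $n(\log n)^{O(1)}$. The total is
$$(LN+L^2m+mn)(\log n)^{O(1)}.$$
Since $L\le\exp((\log\log n)^{800})$ and $L^2\le n$ for large $n$, this proves Theorem 3. ■

Theorem 1 and Corollary 4 follow, because $N\asymp n^{d+1}$.
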